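# Smooth Approximations for Hybrid Optimal Control Problems with Simultaneous Impacts: A Threshold Between Two and Three

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks whether local minimizers of a hybrid optimal control problem can be found by smoothing when $k$ impacts may occur at the same instant. We work near one such event, assuming that the impacts are transversal and that $d$ input parameters control their relative timing. For $k=2$ we construct a smoothing whose local minimizers approach nearly stationary points of the hybrid problem. When the resets can be glued away it is realized by a smooth control system, and for almost every linear perturbation of the cost it recovers exactly the hybrid local minimizers. For $k\ge3$ we prove an obstruction for every system in the class. If $d(d+3)/2<2^k-2$, as holds for $d=k-1$, then any smoothing which is affine in the cost and leaves input penalties unchanged creates, for some costs, strict local minimizers in a region where the hybrid cost has slope bounded away from zero. For boundary-layer regularization and for mollification this happens for every $d$, on an open set of costs, and for all small relaxation parameters.

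## 1. INTRODUCTION

Hybrid models of legged locomotion routinely contain impacts which coincide. A trotting quadruped lands on two feet at once, and a hexapod with a tripod gait lands on three. Near such a motion, arbitrarily small changes to the input alter the order of the impacts. An optimization method which needs no prescribed mode sequence is most attractive here, since $k$ impacts have $k!$ possible orders.

Smoothing is the standard route to such a method. For an isolated switching surface, Stewart and Anitescu (2010) established convergence of the sensitivities of smoothed dynamics, and Haberkorn and Trélat (2011) studied convergence of extremals. Building on the gluing constructions of Simic et al. (2005) and Westenbroek et al. (2018), Westenbroek et al. (2021) obtained convergence of gradients for systems with resets. They proposed this as the basis for algorithms which provably find approximate local minimizers. Their guards may not intersect. At intersecting guards the flow is in general only piecewise differentiable (Burden et al. (2016)), and it can be discontinuous (Pace and Burden (2017)). Regularized vector fields have been studied in this setting (Kaklamanos and Kristiansen (2019), Buzzi et al. (2026)), and randomized smoothing is used in practice (Suh et al. (2022)). These works do not settle whether some smoothing has trustworthy local minimizers.

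This paper shows that the answer changes between two and three impacts. All results are local to one transversal event whose relative timing is controlled by $d$ parameters.

- For $k=2$ there is always a smoothing whose local minimizers approach nearly stationary points of the hybrid problem. For glued systems it is a smooth control system (Theorem 1). The obvious product of single-guard interpolations can fail (Section 4.1).
- For $k\ge3$ and $d(d+3)/2<2^k-2$, no smoothing which is affine in the cost and exact on input penalties has this property (Theorem 2). Auxiliary states, randomization and cost-independent regularizers do not help.
- For $k\ge3$ and any $d$, the standard self-similar smoothings fail on a fixed open set of costs (Theorem 3).
- When $kd\ll2^{k/2}$ and a single favorable mode is planted at random, every smoothing in the class leaves on average at least $1-o(1)$ spurious minimizers (Theorem 4).

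The negative results are rooted in the geometry of tight immersions. Kuiper (1970) showed that a smooth tight $d$-manifold spans at most $d(d+3)/2$ dimensions, while Banchoff (1965) showed that polyhedra obey no such bound. Kuiper's argument adds to a height function another one whose first and second derivatives vanish at the minimum. We apply this device to the times spent in the $2^k-2$ intermediate modes. We then average it with the area formula, in the manner of Chern and Lashof (1957), to obtain bounds which are uniform over all smoothings.

Related phenomena are known in other fields. Convolution can create extrema in images (Lifshitz and Pizer (1990), Lindeberg (1990)). Mollification of Lipschitz functions guarantees the weaker property of Clarke stationarity (Ermoliev et al. (1995)). Kornowski and Shamir (2022) proved that nearly stationary points are hard to approach with oracle queries in high dimension, whereas our obstruction appears with two variables and does not restrict computation. The use of second-order conditions in Theorem 1 parallels Scholtes (2001), and its log-concave kernel is suggested by Ibragimov (1956). Proofs are given in the appendices.

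*Preliminaries:* Smooth means $C^\infty$, $[k]=\{1,\dots,k\}$, and vector inequalities are componentwise. The *slope* of a function $\mathcal L$ is its steepest rate of descent,
$$|\nabla \mathcal L|(\theta)=\limsup_{\theta'\to\theta}\frac{\max\{\mathcal L(\theta)-\mathcal L(\theta'),0\}}{|\theta-\theta'|}.$$
A local minimizer is *nondegenerate* if the Hessian there is positive definite.

## 2. (RELAXED) HYBRID SYSTEMS WITH SIMULTANEOUS IMPACTS

### 2.1 Hybrid Dynamical Systems

Fix $k\ge2$. A *mode* $\sigma\subset[k]$ records which impacts have already occurred.

**Definition 1.** A hybrid system $\mathcal H=(f,h,R)$ consists of

1. a smooth controlled vector field $f_\sigma(x,u)$ on $\mathbb R^n$ for each mode;
2. a smooth guard map $h\colon\mathbb R^n\to\mathbb R^k$;
3. smooth resets $R_{\sigma,i}\colon\mathbb R^n\to\mathbb R^n$, for $i\notin\sigma$, with $h\circ R_{\sigma,i}=h$.

The last identity holds for mechanical impacts, which do not change positions. The resets need not be invertible and need not commute.

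An *execution* starts in mode $\emptyset$ with $h<0$. In mode $\sigma$ it follows $f_\sigma$ until $h_i=0$ for some $i\notin\sigma$. The state is then reset by $R_{\sigma,i}$ and the mode becomes $\sigma\cup\{i\}$. Guards which are reached together may be processed in any order, and each order gives an execution.

The input $u_\theta(t)$, $t\in[0,T]$, is smooth in $(\theta,t)$, where $\theta\in\mathbb R^d$. The initial state may also depend smoothly on $\theta$. Let $x^\emptyset_\theta$ be the solution obtained by following $f_\emptyset$ and ignoring the guards. The following assumptions are in force throughout.

**Assumption 1.** There is $t^*\in(0,T)$ with $h(x^\emptyset_0(t))<0$ for $t<t^*$ and $h(x^\emptyset_0(t^*))=0$. Every execution for $\theta=0$ exists up to time $T$.

**Assumption 2.** If an execution for $\theta=0$ visits the state $x$ in mode $\sigma$ at time $t^*$, then $Dh_i(x)f_\sigma(x,u_0(t^*))>0$ for all $i\notin\sigma$.

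**Assumption 3.** The map $(\theta,t)\mapsto h(x^\emptyset_\theta(t))$ has rank $k$ at $(0,t^*)$.

Assumption 2 says that the remaining guards are still approached after each impact. Assumption 3 says that the relative timing of the impacts can be adjusted, and forces $d\ge k-1$. We restrict $\theta$ to a sufficiently small open ball $V$ about $0$.

### 2.2 The Corner Manifold

Let $s(\theta)$ be the value of $h(x^\emptyset_\theta(t))$ at the time near $t^*$ when its components sum to zero. We identify the zero-sum hyperplane with $\mathbb R^{k-1}$, using $s=h_1-h_2$ when $k=2$. By Assumption 3, $s$ is a submersion. The *corner manifold* $M=\{s=0\}$ consists of the parameters for which all impacts coincide. If $y$ is the orthogonal projection of $\theta$ onto $T_0M$, then $(s,y)$ are coordinates near $0$.

**Lemma 1.** For each order $\pi$ of $[k]$ there is a smooth map $D^\pi\colon V\to\mathbb R^{k-1}$ such that $(D^\pi,y)$ are coordinates and $\{D^\pi=0\}=M$. An execution with order $\pi$ exists exactly on $V_\pi=\{D^\pi\ge0\}$. It spends time $D^\pi_j$ in the mode $\sigma_j=\{\pi(1),\dots,\pi(j)\}$. The sets $V_\pi$ cover $V$ and overlap in null sets.

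We call $\mathcal H$ *glued* if all resets are the identity, the inequality in Assumption 2 also holds for $i\in\sigma$, and $h>0$ after $t^*$ when $\theta=0$. A glued system is a piecewise smooth vector field whose mode is determined by the signs of $h$. This is the form the dynamics take in a chart of a hybrid manifold.

### 2.3 Relaxed Hybrid Dynamics

**Definition 2.** A *layer relaxation* of a glued system is
$$\dot x=\sum_\sigma\omega_\sigma\big(h(x)/\varepsilon,x,u\big)f_\sigma(x,u).\tag{1}$$
The weights $\omega_\sigma(\xi,x,u)$ are smooth, nonnegative and sum to one. For some $L>0$ and each $i$:

- on $\{\xi_i\ge L\}$ they do not depend on $\xi_i$, and $\omega_\sigma=0$ if $i\notin\sigma$;
- on $\{\xi_i\le-L\}$ they do not depend on $\xi_i$, and $\omega_\sigma=0$ if $i\in\sigma$.

The weights need only be specified for $(x,u)$ near the impact. Running costs are interpolated with the same weights.

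## 3. OPTIMAL CONTROL

### 3.1 Hybrid Optimal Control Problems

A *cost* $\ell$ consists of a smooth running cost $\ell_\sigma(x,u)$ for each mode and a smooth terminal cost $\ell_f$. Given also a smooth input penalty $r(\theta)$, the hybrid problem is to minimize
$$\mathcal L=J_\ell+r,\qquad J_\ell(\theta)=\min\Big\{\int_0^T\ell_{\sigma(t)}(x,u_\theta)\,dt+\ell_f(x(T))\Big\},$$
where the minimum is over the finitely many executions for $\theta$.

The negative results use only very simple costs. Let $N=2^k-2$, and index $p\in\mathbb R^N$ by the modes other than $\emptyset$ and $[k]$. The *test cost* $J_p$ charges $p_\sigma$ per unit time in mode $\sigma$, and nothing else. For $q\in\mathbb R^d$ put
$$\mathcal L_{p,q}(\theta)=J_p(\theta)+q\cdot\theta+\tfrac12|\theta|^2 .$$
Negative rates are harmless, since adding a constant to the running cost of every mode does not change the problem.

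**Lemma 2.** For each $\delta>0$ there are $c,\rho_1>0$ with the following property. If $\min_\sigma|p_\sigma|\ge\delta$, $\min_\sigma p_\sigma<0$ and $|q|\le\rho_1$, then $|\nabla\mathcal L_{p,q}|(\theta)\ge c$ whenever $|\theta|\le\rho_1$.

For these costs, any local minimizer of a relaxation in this ball is spurious.

### 3.2 Relaxed Optimal Control Problems

**Definition 3.** A *smoothing scheme* assigns to each small $\varepsilon>0$ and each cost $\ell$ a function $J^\varepsilon_\ell\in C^2(V)$ such that:

1. $J^\varepsilon_\ell$ is affine in $\ell$;
2. if $\varepsilon_n\to0$ and $\theta_n\to\theta\in V$, then the lower and upper limits of $J^{\varepsilon_n}_\ell(\theta_n)$ lie between the least and the greatest cost of an execution for $\theta$.

The relaxed problem is to minimize $\mathcal L^\varepsilon=J^\varepsilon_\ell+r$.

The first condition holds whenever the dynamics are modified without reference to the cost, and the cost is then integrated along the modified trajectories and possibly averaged. The property we want from a scheme is the following.

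**Definition 4.** Let $(\ell_n,r_n)$ converge in a finite-dimensional space of costs and penalties, let $\varepsilon_n\to0$, and let $\theta_n\to\bar\theta\in V$ be local minimizers of $\mathcal L_n^{\varepsilon_n}$. The scheme is *faithful* if in every such situation there are $\theta_n'\to\bar\theta$ with $\liminf_n|\nabla\mathcal L_n|(\theta_n')=0$.

Common schemes resolve the corner at the single scale $\varepsilon$.

**Definition 5.** A scheme is *self-similar* if, in the coordinates $(s,y)$,
$$J^\varepsilon_p(\varepsilon S,y)=\varepsilon\,p\cdot\Gamma(S,y,\varepsilon),$$
where $\Gamma$ is smooth up to $\varepsilon=0$ for $S$ in bounded sets and $y$ small, and $\sum_\sigma\Gamma_\sigma(S,0,0)\ge c|S|-C$ for some $c,C>0$.

**Lemma 3.** Layer relaxations are self-similar smoothing schemes. So is *mollification*, the convolution of $J_\ell$ with $\varepsilon^{-d}\zeta(\cdot/\varepsilon)$ for a smooth, compactly supported probability density $\zeta$.

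### 3.3 Two Simultaneous Impacts

The first result covers every system with two impacts, including those whose cost is discontinuous.

**Theorem 1.** Let $k=2$.

(a) There is a faithful, self-similar smoothing scheme.

(b) If $\mathcal H$ is glued, it can be taken to be a layer relaxation. For this relaxation, fix $(\ell,r)$. For almost every $q\in\mathbb R^d$, the limit points in $V$, as $\varepsilon\to0$, of local minimizers of $\mathcal L^\varepsilon+q\cdot\theta$ are exactly the local minimizers of $\mathcal L+q\cdot\theta$.

The weights in (b) are obtained by averaging neighboring trajectories. They depend only on the speeds $Dh_if_\sigma$.

### 3.4 Three or More Simultaneous Impacts

At any one point, the gradient and Hessian of $J^\varepsilon_p$ make only $d(d+3)/2$ linear measurements of $p$. For $d=k-1$ this is two measurements of two numbers when $k=2$, but five measurements of six numbers when $k=3$. The next theorem shows that no scheme can make the resulting failures rare.

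Let $n^\varepsilon_\rho(p,q)$ be the number of nondegenerate local minimizers of $\mathcal L^\varepsilon_{p,q}$ in $\{|\theta|<\rho\}$. Let $\mathbb E_q$ denote the average over $|q|\le\rho/4$, and put
$$B=\Big\{p\in[-6,6]^N:\ \min_\sigma p_\sigma\le-1,\ \ \min_\sigma|p_\sigma|\ge\tfrac1{32N}\Big\}.$$

**Theorem 2.** Suppose $d(d+3)/2<2^k-2$, as holds when $k\ge3$ and $d=k-1$. There are $c,\rho_0>0$, independent of the scheme, such that for $0<\rho\le\rho_0$:

(a) $|\nabla\mathcal L_{p,q}|(\theta)\ge c$ for all $p\in B$, $|q|\le\rho/4$ and $|\theta|\le2\rho$;

(b) for every smoothing scheme and all sufficiently small $\varepsilon$,
$$\mathbb E_q\int_B n^\varepsilon_\rho(p,q)\,dp\ \ge\ \tfrac12 .$$

In particular, no smoothing scheme is faithful.

**Remark 1.** For $k\ge3$ and larger $d$, Theorem 2 applies once $\theta$ is restricted to any linear complement of $T_0M$. Thus no method of smoothing the dynamics is faithful for all parametrizations of the input.

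For the standard schemes, neither the restriction on $d$ nor the averaging is needed.

**Theorem 3.** Let $k\ge3$, let $d$ be arbitrary, and let the scheme be self-similar. There are $c,\rho,\varepsilon_0>0$ and a nonempty open set of pairs $(p,q)$ on which $|\nabla\mathcal L_{p,q}|\ge c$ throughout $\{|\theta|\le2\rho\}$, while $n^\varepsilon_\rho(p,q)\ge1$ for every $\varepsilon<\varepsilon_0$.

Theorems 1–3 together give the threshold.

**Corollary 1.** Let $k\ge2$. If $d=k-1$, a faithful scheme exists if and only if $k=2$. For arbitrary $d$, a faithful self-similar scheme exists if and only if $k=2$.

The last result concerns the search over modes which smoothing is meant to replace. Let $p=z-2e_\tau$, where $\tau$ is a uniformly random intermediate mode and, independently, $z$ is Gaussian with mean $\mathbf 1=(1,\dots,1)$ and covariance $I/(16k)$. Let $B'$ be the set of $p$ with exactly one negative entry and $\min_\sigma|p_\sigma|\ge1/4$. Lemma 2 applies on $B'$.

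**Theorem 4.** We have $\mathbb P(p\in B')\ge1-2\cdot3^{-k}$. For every smoothing scheme, every small $\rho$ and all sufficiently small $\varepsilon$,
$$\mathbb E_p\mathbb E_q\big[1_{B'}(p)\,n^\varepsilon_\rho(p,q)\big]\ \ge\ 1-400\,kd\,2^{-k/2}.$$

## 4. APPLICATIONS

### 4.1 Product Interpolation at Two Guards

This example shows that the weights in Theorem 1 must be chosen with care. Let $h(x)=x\in\mathbb R^2$, $x(0)=(\theta-1,-1)$ and $T=2$. Take $\dot x_2=1$, with $\dot x_1=2$ in mode $\{1,2\}$ and $\dot x_1=1$ otherwise. Charge unit cost until the first guard $x_1=0$ is crossed, and let $r=q\theta$. Then $\mathcal L=1+(q-1)\theta$.

Let $\alpha$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\alpha'>0$ in between. Product weights give $\dot x_1=1+\alpha(x_1/\varepsilon)\alpha(x_2/\varepsilon)$ and the running cost $1-\alpha(x_1/\varepsilon)$. Regard $\xi_2=x_2/\varepsilon$ as a function of $\xi_1=x_1/\varepsilon$ and $S=\theta/\varepsilon$. Integration by parts gives $J^\varepsilon=1+\varepsilon\int_0^1\alpha'(\xi_1)\xi_2\,d\xi_1$. The function $\beta=-\partial_S\xi_2$ satisfies
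$$\frac{\partial\beta}{\partial\xi_1}=-\frac{\alpha(\xi_1)\alpha'(\xi_2)}{(1+\alpha(\xi_1)\alpha(\xi_2))^2}\,\beta,\qquad\beta|_{\xi_1=0}=1.$$
Hence $d\mathcal L^\varepsilon/d\theta=q-I(S)$, where $I=\int_0^1\alpha'\beta\,d\xi_1$ obeys $I(S)=1$ for $S\le-1$ and $I(0)<1$.

For $I(0)<q<1$ the hybrid cost is linear and strictly decreasing. Yet the relaxation has a local minimizer in $(-\varepsilon,0)$, and gradient flow from $\theta<-\varepsilon$ never reaches $0$.

### 4.2 Bouncing Balls and Legged Robots

Drop three balls from heights chosen so that ball $i$ lands at time $t^*+\theta_i$, where $\sum_i\theta_i=0$. Charge the rate $2$ while exactly one has landed and $-1$ while exactly two have. Then
$$J(\theta)=\tfrac14\sum_{i<j}|\theta_i-\theta_j|+\tfrac92\operatorname{median}(\theta).$$
Delaying one ball relative to the others by a time $t$ lowers $J$ by $t$.

Now mollify with any radial kernel. The median is odd and invariant under rotation by $120^\circ$, so its mollification has zero gradient and Hessian at $0$. The first term becomes an even function with positive definite Hessian at $0$. The simultaneous landing is therefore a nondegenerate local minimizer for every $\varepsilon$.

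For a legged robot, take $-h_i$ to be the height of foot $i$. Suppose the feet land with nonzero normal velocity and the contact normals are orthogonal, or nearly so, in the kinetic energy metric. A frictionless impact then changes the normal velocities of the other feet little or not at all, so Assumption 2 holds for plastic and elastic impacts alike. Under Assumption 3, a two-foot landing falls under Theorem 1, while landings on three or more feet fall under Theorem 3 and Remark 1.

## 5. DISCUSSION

Convergence of gradients away from the corner does not justify treating relaxed local minimizers as approximate hybrid ones. At two simultaneous impacts this can be repaired by changing the interpolation. At three or more, within the ranges of Theorems 2 and 3, a guarantee requires more than local minimization of a smoothed model, such as a test of the intermediate modes.

Several questions remain open. Theorem 1 treats one corner and finitely many unconstrained parameters. We do not know whether a scheme which is not self-similar can be faithful when $k\ge3$ and $d(d+3)/2\ge2^k-2$. Theorems 2 and 4 bound a mean, so the offending costs there may depend on $\varepsilon$. Smaller classes of costs, and smoothings which depend nonlinearly on the cost, are not covered by the obstruction.

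## Appendix A. PROOFS OF THE LEMMAS

**Proof of Lemma 1.** Follow $f_\emptyset$ until $h_{\pi(1)}=0$ and apply the reset. Then follow $f_{\sigma_1}$ for the signed time $D^\pi_1$ needed to reach $h_{\pi(2)}=0$, and continue in this way. By Assumption 2 and the implicit function theorem, these times are smooth in $\theta$. So is the cost $J^\pi$ of the resulting curve.

If $D^\pi\ge0$, then near $t^*$ each $h_i$ increases along the curve until its own impact, so the curve is an execution. Conversely, an execution has $h=O(|\theta|)$ at its first impact, and the remaining $h_i$ increase at rates bounded below. All impacts thus occur within time $O(|\theta|)$, and the execution is one of these curves. If $D^\pi>0$ there are no ties and the execution is unique, so the overlaps are null.

Since resets preserve $h$, we have $D^\pi=0$ exactly when all of $h$ vanishes at the first impact, that is, on $M$.

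Finally, let $v$ lie in the kernel of the derivative of $D^\pi$ at $0$. To first order along $v$ no time passes between impacts, so $h$ has the same first variation at all of them. Its component $\pi(j)$ vanishes at the $j$th impact, so this variation is zero. Hence $v\in T_0M$, where $y$ is injective, and $(D^\pi,y)$ is a local diffeomorphism. ∎

**Proof of Lemma 2.** In the coordinates $(D^\pi,y)$, the order $\pi$ has total cost $\sum_jp_{\sigma_j}D^\pi_j+r$ with $r=q\cdot\theta+\frac12|\theta|^2$. This bounds $\mathcal L_{p,q}$ from above on $V_\pi$. Choose $\rho_1$ so that $|\partial r/\partial D^\pi_j|\le\delta/2$ for all $\pi,j$.

If $\theta\notin M$, take an order which attains the minimum at $\theta$. Some $D^\pi_j$ is positive, so it can be varied in either direction within $V_\pi$. One direction lowers the cost at rate at least $\delta/2$.

If $\theta\in M$, all orders are possible and have equal cost. Take one with $p_{\sigma_j}<0$ for some $j$, and increase $D^\pi_j$.

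In both cases the slope is at least $\delta/(2C)$, where $C$ bounds $|\partial\theta/\partial D_j^\pi|$. ∎

**Proof of Lemma 3.** *Layer relaxations.* Linearity in $\ell$ is clear. Near the impact each $h_i$ increases along (1) at a rate between two positive constants. The layers $|h_i|\le L\varepsilon$ are therefore crossed in time $O(\varepsilon)$, and outside them (1) is the hybrid field. By the Arzelà–Ascoli theorem, relaxed trajectories converge along subsequences to executions, and their costs converge too.

Adjoin time, $\theta$ and the accumulated cost to the state. Call the result $z$, and keep the name $f_\sigma$ for the augmented fields. Let $z_0(s,y)$ be the point where the $f_\emptyset$-trajectory meets $\sum_ih_i=0$. Substitute $z=z_0(0,y)+\varepsilon Z$ and rescale time by $\varepsilon$. Since $h(z_0(0,y))=0$, the function $\xi=h(z)/\varepsilon$ is smooth in $(Z,y,\varepsilon)$ up to $\varepsilon=0$. The same holds for the rescaled fields and the rescaled point $z_0(\varepsilon S,y)$.

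For $|S|\le K$, flow this point backward along $f_\emptyset$ for a fixed rescaled time, long enough that $\xi<-L$. The point reached lies on the relaxed trajectory. Then flow forward along (1) for a fixed rescaled time, long enough that $\xi>L$. This gives a smooth function $Z_1(S,y,\varepsilon)$.

Let $\Psi(z)$ be the total cost obtained by continuing from $z$ in mode $[k]$. It is smooth, and $\Psi(z_0(0,y))=J_\ell(0,y)$. Therefore
$$J_\ell^\varepsilon(\varepsilon S,y)=J_\ell(0,y)+\varepsilon\Gamma_\ell(S,y,\varepsilon),\qquad\Gamma_\ell(S,y,0)=D\Psi\cdot Z_1(S,y,0),\tag{A.1}$$
with $\Gamma_\ell$ smooth. At $\varepsilon=0$ the fields and the arguments $(x,u)$ of the weights are *frozen* at $z_0(0,y)$. For test costs $J_p(0,y)=0$.

It remains to bound the growth of $\Gamma$. The vector $S$ has zero sum and all speeds are positive. Hence, when the first $\xi_i$ reaches $-L$, some $\xi_j$ is at most $C-c|S|$. The frozen trajectory then spends time at least $c'|S|-C'$ with $\xi_i>L$ and $\xi_j<-L$. During this time all the weight is on intermediate modes, which gives the bound in Definition 5.

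*Mollification.* Off the null overlaps $J_\ell$ is linear in $\ell$. Near $\theta$ it only takes values $J^\pi$ with $\theta\in V_\pi$. This gives Definition 3.

Let $\Theta$ and $\Theta_\pi$ invert the coordinate maps $(s,y)$ and $(D^\pi,y)$. Substituting $\theta'=\Theta_\pi(\varepsilon D,y+\varepsilon Y)$ on $V_\pi$ gives
$$\frac{J^\varepsilon_p(\varepsilon S,y)}{\varepsilon}=\sum_\pi\int_{D\ge0}\!\int\Big(\sum_jp_{\sigma_j}D_j\Big)\,\zeta\Big(\frac{\Theta(\varepsilon S,y)-\theta'}{\varepsilon}\Big)\,|\det D\Theta_\pi|\,dY\,dD .$$
Because $\Theta_\pi(0,y)=\Theta(0,y)$, the integrand is smooth up to $\varepsilon=0$. Its support is bounded when $S$ is bounded. Finally $J_{\mathbf 1}\ge c|s|$ by Lemma 1, so $J^\varepsilon_{\mathbf 1}\ge c|s|-C\varepsilon$. ∎

## Appendix B. PROOF OF THEOREM 1

Let $J_\pm$ be the smooth costs of the two orders, valid for $\pm s\ge0$. Put
$$\Delta(y)=(J_+-J_-)(0,y),\qquad a(y)=\partial_sJ_-(0,y),\qquad b(y)=\partial_sJ_+(0,y).$$
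Let $\kappa$ be the probability density proportional to $\exp(-1/(1-S^2))$ on $(-1,1)$. Put $\chi=\kappa*\max(\cdot,0)$ and $\mu=\chi'$, so that $\mu'=\kappa$. The ratio $\kappa'/\kappa$ decreases from $+\infty$ to $-\infty$. Integrating $\kappa'=(\kappa'/\kappa)\kappa$ over $(-1,S)$ and over $(S,1)$ therefore gives
$$\kappa'\mu\le\kappa^2,\qquad-\kappa'(1-\mu)\le\kappa^2.\tag{B.1}$$

We construct two schemes, both linear in $\ell$, with the following properties.

**(I)** For bounded $S$,
$$J^\varepsilon(\varepsilon S,y)=J_-(0,y)+\mu(S)\Delta(y)+\varepsilon\Gamma(S,y,\varepsilon),$$
where $\Gamma$ is smooth up to $\varepsilon=0$ and $\Gamma(S,y,0)=aS+(b-a)\chi(S)$.

**(O)** For some $K$, on $\{\pm s\ge K\varepsilon\}$ the function $J^\varepsilon$ agrees with a smooth function of $(\theta,\varepsilon)$ which equals $J_\pm$ at $\varepsilon=0$.

### B.1 A Scheme for Arbitrary Resets

Write $J_+-J_-=\Delta(y)+s\Lambda(s,y)$ with $\Lambda$ smooth, and set
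$$J^\varepsilon=J_-+\mu(s/\varepsilon)\Delta+\varepsilon\chi(s/\varepsilon)\Lambda .$$
This equals $J_\pm$ for $\pm s\ge\varepsilon$. Properties (I) and (O) and Definition 3 follow directly. Test costs vanish on $M$, and $a<0<b$ for $p=\mathbf 1$, so the scheme is self-similar.

### B.2 A Layer Relaxation for Glued Systems

Here $\Delta\equiv0$. Freeze $(x,u)$, and put
$$\lambda=\xi_1+\xi_2,\quad\eta=\xi_1-\xi_2,\quad v_\sigma=(Dh_1+Dh_2)f_\sigma,\quad c_\sigma=(Dh_1-Dh_2)f_\sigma/v_\sigma .$$
Then $v_\sigma>0$ and $|c_\sigma|<1$. In the quadrant of mode $\sigma$, frozen hybrid orbits satisfy $d\eta/d\lambda=c_\sigma$.

Let $\eta(S,\lambda)$ be the orbit equal to $S+c_\emptyset\lambda$ for very negative $\lambda$. Let $Q_\sigma$ be the set of $(S,\lambda)$ at which it is in mode $\sigma$. The $Q_\sigma$ are four cones whose edges depend smoothly on the speeds. The function $\eta$ is continuous and piecewise linear. Moreover $\partial_S\eta>0$, since a crossing from slope $c$ to slope $c'$ multiplies $\partial_S\eta$ by $(1\pm c')/(1\pm c)$.

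Let a bar denote convolution with $\kappa(S)\kappa(\lambda)$. The derivative $\partial_S\bar\eta$ lies between positive constants, so $(S,\lambda)\mapsto(\bar\eta,\lambda)$ is a diffeomorphism onto the $\xi$-plane. At the image of $(S,\lambda)$ define
$$\omega_\sigma=\frac{\overline{1_{Q_\sigma}}(S,\lambda)/v_\sigma}{\sum_{\sigma'}\overline{1_{Q_{\sigma'}}}(S,\lambda)/v_{\sigma'}} .$$
These weights are smooth in $\xi$ and in the speeds, hence in $(\xi,x,u)$.

We check Definition 2. The unaveraged map $(S,\lambda)\mapsto(\eta,\lambda)$ is bi-Lipschitz. Thus $\omega(\xi)$ is determined by the part of this map lying over a ball of fixed radius about $\xi$, and $\omega_\sigma=0$ unless the ball meets quadrant $\sigma$. If the ball meets a half-axis far from the origin, the map has just two linear pieces there and commutes with translation along that half-axis. The weights are then invariant under the same translation. Definition 2 follows for large $L$.

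To prove (I), let $Z(S,\lambda)$ be the full frozen hybrid trajectory. It satisfies $\partial_\lambda Z=f_\sigma/v_\sigma$ on $Q_\sigma$, and equals $S\,\partial_sz_0+\lambda f_\emptyset/v_\emptyset$ for very negative $\lambda$. Its average has guard coordinates $(\bar\eta,\lambda)$ and satisfies
$$\partial_\lambda\bar Z=\sum_\sigma\overline{1_{Q_\sigma}}\,f_\sigma/v_\sigma .$$
This is the frozen system (1) with $\lambda$ as time. Also $\bar Z=Z$ for very negative $\lambda$, because $\kappa$ is even. Hence $\bar Z$ is the frozen relaxed trajectory.

Since $D\Psi\cdot f_{\{1,2\}}=0$, the quantity $D\Psi\cdot Z$ does not depend on $\lambda$ once $\lambda$ is large. It is the first variation of the hybrid cost, namely $aS+(b-a)\max(S,0)$. Averaging and applying (A.1) gives (I).

To prove (O), take $K$ so large that for $|s|\ge K\varepsilon$ the two layers are crossed at disjoint times, in the order given by the sign of $s$. In layer $i$ use $\xi_i\in[-L,L]$ as the independent variable. Then $dz/d\xi_i$ is $\varepsilon$ times a smooth function of $(\xi_i,z)$. The passage map is therefore smooth in $(z,\varepsilon)$, and is the identity on the guard at $\varepsilon=0$. Composing with the flows between the surfaces $h_i=\pm L\varepsilon$ gives (O).

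### B.3 Faithfulness

Adding $r$ preserves (I) and (O). From now on $\Delta,a,b$ refer to $\mathcal L_\pm=J_\pm+r$, and $g_\pm=\partial_y\mathcal L_\pm(0,y)$.

Take a sequence as in Definition 4 and write $\theta_n=(\varepsilon_nS_n,y_n)$. By linearity in the cost, all remainders below are uniform in $n$. We pass to subsequences freely and omit the index $n$.

If $\nabla\mathcal L_+$ or $\nabla\mathcal L_-$ tends to zero at a limit point $\bar\theta\in M$, we may take $\theta'$ on the corresponding side of $M$. If $|S|\to\infty$, then (O) shows that $\theta'=\theta$ works. So suppose $S\to\bar S\in\mathbb R$.

The slope of $\mathcal L$ at $(0,y)$ is bounded by a constant times

- $\max(a,0)+|g_-|$ if $\Delta>0$;
- $\max(-b,0)+|g_+|$ if $\Delta<0$;
- the sum of these two if $\Delta=0$.

By (I), the first-order conditions are
$$(1-\mu)a+\mu b+\kappa\Delta/\varepsilon=O(\varepsilon),\qquad(1-\mu)g_-+\mu g_+=O(\varepsilon).\tag{B.2}$$
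The Hessian in $(S,y)$ is positive semidefinite, with blocks
$$H_{SS}=\kappa'\Delta+\varepsilon\kappa(b-a)+O(\varepsilon^2),\quad H_{Sy}=\kappa(g_+-g_-)+O(\varepsilon),\quad H_{yy}=O(1).$$

*Case $|\bar S|<1$.* By (B.2) we may assume $\Delta/\varepsilon\to\nu\in\mathbb R$. Then $H_{SS}\to0$, which forces $H_{Sy}\to0$. Together with (B.2) this gives $g_\pm\to0$. In the limit,
$$(1-\mu)a+\mu b+\kappa\nu=0,\qquad\kappa'\nu+\kappa(b-a)\ge0 .$$
Eliminating $b$, and then instead $a$, yields
$$\kappa a\le-\nu(\kappa^2-\kappa'\mu),\qquad\kappa b\ge-\nu\big(\kappa^2+\kappa'(1-\mu)\big).$$
By (B.1), $a\le0$ if $\nu\ge0$, and $b\ge0$ if $\nu\le0$. In every case the slope at $(0,y)$ tends to zero.

*Case $\bar S\le-1$.* Now $\mu\to0$, so $g_-\to0$ and $a+\kappa\Delta/\varepsilon\to0$.

- If $\lim a=0$, then $\nabla\mathcal L_-\to0$.
- If $\lim a<0$, then eventually $\Delta>0$, and the slope at $(0,y)$ tends to zero.
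- If $\lim a>0$, then eventually $\kappa>0$, so $S\to-1$ from above. Thus $H_{SS}/\varepsilon=(\kappa'/\kappa)(\kappa\Delta/\varepsilon)+O(1)\to-\infty$, a contradiction.

The case $\bar S\ge1$ is symmetric. Both schemes are therefore faithful.

### B.4 Generic Costs

Let $\mathcal H$ be glued, and absorb $q\cdot\theta$ into $r$. By Sard's theorem, for almost every $q$ the functions $\mathcal L_\pm$ and $\mathcal L|_M$ have only nondegenerate critical points. Since $M$ is a hypersurface, its image under either gradient map is null. So for almost every $q$, neither $\mathcal L_+$ nor $\mathcal L_-$ has a critical point on $M$.

Let $\bar\theta$ be a limit of relaxed local minimizers. If $\bar\theta\notin M$, then by (O) it is a critical point with positive semidefinite Hessian, and hence a strict local minimizer.

Suppose $\bar\theta\in M$. As $\Delta\equiv0$, the cases $|S|\to\infty$ and $|\bar S|\ge1$ would give a critical point of $\mathcal L_\pm$ on $M$. So $|\bar S|<1$, and B.3 gives $g_\pm=0$ and $a\le0\le b$. These inequalities are strict for the same reason. The limit of $H_{yy}$ is the Hessian of $\mathcal L|_M$, which is thus positive definite. Again $\bar\theta$ is a strict local minimizer.

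Conversely, every local minimizer of $\mathcal L$ satisfies the same conditions and so is strict. Since $\mathcal L^\varepsilon\to\mathcal L$ locally uniformly, it is a limit of relaxed local minimizers. ∎

## Appendix C. PROOFS OF THEOREMS 2–4

Put $m=d(d+3)/2$. Call a measurable $W\colon\mathbb R^N\to[0,\infty)$ *cylindrical* if it is invariant under translation by some subspace $\mathcal K$ of codimension at most $m$.

**Lemma 4.** Let $\varphi,\psi\ge0$ be measurable, with $\varphi=0$ outside $[0,2]^N$. Suppose $\int\psi W\,dp\ge\int\varphi W\,dp$ for every cylindrical $W$. Then for every scheme, every small $\rho$ and all sufficiently small $\varepsilon$,
$$\mathbb E_q\int\psi\,n^\varepsilon_\rho\,dp\ \ge\ \int\varphi\,dp .$$

*Proof.* For $p\ge0$ every execution has nonnegative test cost, and this cost is zero at $\theta=0$. Apply Definition 3(2) at the vertices of $[0,2]^N$, and then use affinity. For small $\varepsilon$ and all $p$ in this cube we obtain
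$$J^\varepsilon_p(0)<\rho^2/8,\qquad J^\varepsilon_p>-\rho^2/8\ \text{ on }\ |\theta|=\rho .$$
On that sphere $q\cdot\theta+\frac12|\theta|^2\ge\rho^2/4$. Hence $\mathcal L^\varepsilon_{p,q}$ has a local minimizer in the open ball. By Sard's theorem for the $C^1$ map $\nabla\mathcal L^\varepsilon_{p,0}$, this minimizer is nondegenerate for almost every $q$. Thus
$$\mathbb E_q\int\varphi\,n^\varepsilon_\rho\,dp\ \ge\ \int\varphi\,dp.$$

Define $W_\theta(p)=\det\nabla^2\mathcal L^\varepsilon_{p,0}(\theta)$ if this Hessian is positive definite and $|\nabla\mathcal L^\varepsilon_{p,0}(\theta)|\le\rho/4$. Otherwise put $W_\theta(p)=0$. The area formula for $\theta\mapsto-\nabla\mathcal L^\varepsilon_{p,0}(\theta)$ gives
$$\int_{|q|\le\rho/4}n^\varepsilon_\rho(p,q)\,dq=\int_{|\theta|<\rho}W_\theta(p)\,d\theta .$$
For fixed $\theta$, the gradient and Hessian consist of $m$ affine functions of $p$. So $W_\theta$ is cylindrical. By the hypothesis and Tonelli's theorem, replacing $\varphi$ by $\psi$ does not decrease the mean count. ∎

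**Lemma 5.** Let $w\in[-1,1]^N$ have an entry equal to $-1$, and let $p\in[1,2]^N$. Then $\{t\in[3,4]:p+tw\in B\}$ has measure at least $1/2$.

*Proof.* The vector $p+tw$ lies in $[-6,6]^N$ and has an entry at most $-1$. Let $\delta=1/(32N)$. The inequality $|p_\sigma+tw_\sigma|<\delta$ requires $|w_\sigma|\ge1/8$, and so confines $t$ to an interval of length at most $16\delta$. The $N$ excluded intervals have total length at most $1/2$. ∎

**Proof of Theorem 2.** Part (a) is Lemma 2. For (b), let $W$ be cylindrical. Since $m<N$, the subspace $\mathcal K$ contains a vector $w$ as in Lemma 5. By invariance,
$$\int_BW\,dp=\int_3^4\!\!\int1_B(p+tw)\,W(p)\,dp\,dt\ \ge\ \tfrac12\int_{[1,2]^N}W\,dp .$$
Apply Lemma 4 with $\psi=1_B$ and $\varphi=\frac121_{[1,2]^N}$.

In particular, for each small $\varepsilon$ some pair $(p,q)$ as in (a) has a relaxed local minimizer in $\{|\theta|<\rho\}$. By compactness and (a), a subsequence violates Definition 4. ∎

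**Proof of Theorem 3.** Put $\gamma(S)=\Gamma(S,0,0)$, and write $r=q\cdot\theta+\frac12|\theta|^2$ in the coordinates $(s,y)$. For $q\perp T_0M$ we have
$$\partial_yr(0)=0,\qquad\partial_y^2r(0)=I+O(|q|),$$
and $q\mapsto\partial_sr(0)$ is an isomorphism onto $\mathbb R^{k-1}$.

By the growth condition and Sard's theorem, we can choose such a $q$, as small as we like, for which $\mathbf 1\cdot\gamma(S)+\partial_sr(0)S$ has a nondegenerate minimizer $S_0$.

Since $(k-1)(k+2)/2<N$, there is $w\neq0$ such that $w\cdot\gamma$ has zero gradient and Hessian at $S_0$. Scale $w$ as in Lemma 5, and pick $p=\mathbf 1+tw\in B$. Then $S_0$ is also a nondegenerate local minimizer of $p\cdot\gamma(S)+\partial_sr(0)S$.

Critical points of $\mathcal L^\varepsilon_{p,q}$ are the solutions of
$$p\cdot\partial_S\Gamma+\partial_sr(\varepsilon S,y)=0,\qquad\varepsilon\,p\cdot\partial_y\Gamma+\partial_yr(\varepsilon S,y)=0 .$$
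These equations hold at $(S,y,\varepsilon)=(S_0,0,0)$. Their Jacobian in $(S,y)$ there is block triangular, with positive definite diagonal blocks $p\cdot\nabla^2\gamma(S_0)$ and $\partial_y^2r(0)$. The implicit function theorem gives a nearby solution for all small $\varepsilon$ and all pairs in a full neighborhood of $(p,q)$.

At this solution the Hessian in $(s,y)$ is
$$\begin{pmatrix}\varepsilon^{-1}p\cdot\partial_S^2\Gamma+O(1)&O(1)\\O(1)&\partial_y^2r+O(\varepsilon)\end{pmatrix},$$
which is positive definite for small $\varepsilon$. Lemma 2 with $\delta=1/(64N)$ gives the slope bound, after taking $q$ and the neighborhood small enough. ∎

**Proof of Theorem 4.** Let $\varphi_0$ be the density of $z$, and let $A=[\frac12,\frac32]^N$. A union bound gives $\mathbb P(z\notin A)\le2Ne^{-2k}\le2\cdot3^{-k}$, and $z\in A$ implies $p\in B'$.

Put $\beta=64(m+1)/N$, so that $\sqrt\beta\le20\,d\,2^{-k/2}$. We may assume $400\,kd\,2^{-k/2}<1$, and then $\beta<1$. Take
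$$\psi(p)=1_{B'}(p)\,\frac1N\sum_\tau\varphi_0(p+2e_\tau).$$

Given a cylindrical $W$, let $P$ be the orthogonal projection onto $\mathcal K^\perp+\mathbb R\mathbf 1$. Then $\sum_\tau|Pe_\tau|^2\le m+1$. So the set $\mathcal G=\{\tau:|Pe_\tau|\le1/8\}$ omits at most $\beta N$ modes.

The vector $w_\tau=-2(I-P)e_\tau$ lies in $\mathcal K$, and $p+w_\tau\in B'$ whenever $p\in A$ and $\tau\in\mathcal G$. Translating the $\tau$th term of $\psi$ by $w_\tau$ gives
$$\int\psi W\,dp\ \ge\ \int_A\varphi_0W\,\frac1N\sum_{\tau\in\mathcal G}e^{-x_\tau}\,dp,\qquad x_\tau=32k\big(\langle p-\mathbf 1,Pe_\tau\rangle+|Pe_\tau|^2\big).$$

Since $P\mathbf 1=\mathbf 1$, the inner products sum over all $\tau$ to $\langle p-\mathbf 1,\mathbf 1\rangle$. By the Cauchy–Schwarz inequality, their sum over $\tau\notin\mathcal G$ has absolute value at most $N\sqrt\beta/2$ on $A$. Using $e^{-x}\ge1-x$, we find
$$\frac1N\sum_{\tau\in\mathcal G}e^{-x_\tau}\ \ge\ 1-18k\sqrt\beta-\frac{32k}{N}\langle p-\mathbf 1,\mathbf 1\rangle .$$

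The right side does not depend on $W$. Let $\varphi$ be $1_A\varphi_0$ times its positive part. The term linear in $p-\mathbf 1$ integrates to zero against $1_A\varphi_0$ by symmetry, so
$$\int\varphi\,dp\ \ge\ (1-2\cdot3^{-k})\big(1-18k\sqrt\beta\big)\ \ge\ 1-400\,kd\,2^{-k/2}.$$
Lemma 4 completes the proof. ∎
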